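# Statistical Analysis of the Hyper Label Model: The Center of the Plausible Labelings Follows the Weakest Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

In Programmatic Weak Supervision, a *label model* turns the votes of noisy *labeling functions* (LFs) into labels. The Hyper Label Model is built on an estimator that averages all labelings under which most LFs are better than random. The statistical behavior of this "center" has so far been studied through a surrogate. We analyze the center itself. For arbitrarily dependent LFs, a finite sample bound shows that it approaches a Balsubramani-Freund prediction with adversarially chosen constraints. When the classes are imbalanced and each LF is equally good on both, this limit is a logistic regression on noisy true labels, fit to the *least informative majority* of the LFs. In the one-coin Dawid-Skene model, tolerating $r$ bad LFs therefore costs exactly the $r$ best ones. With an odd number of LFs, at least three, the center is then strictly worse than majority vote for almost every choice of accuracies. It can be near chance while majority vote is nearly perfect, and with dependent LFs the reverse can happen. We also show that the center is inconsistent and NP-hard to approximate, and we give a consistent modification that uses the class balance but no labels.

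## 1 Introduction

Hand labeling a large training set is often unaffordable. Programmatic Weak Supervision [Ratner et al., 2016] replaces the annotator with cheap heuristics, called *labeling functions* (LFs), and a *label model* that reconciles their votes.

Probabilistic label models [Dawid and Skene, 1979] need assumptions about how the LFs depend on each other. Adversarial label models such as Balsubramani-Freund (BF) [Balsubramani and Freund, 2015, An and Dasgupta, 2024] avoid those assumptions, but need estimates of the LF accuracies. The Hyper Label Model (HyperLM) of Wu et al. [2023] appears to need neither. It calls a labeling plausible if most LFs are better than random on each class. Its target is the average $g^{hlm}$ of all plausible labelings, and a neural network is trained to approximate that average.

An [2025] asked what this strategy does: what form its solution has, whether it is consistent, and how fast it converges. That paper studies a surrogate, Bayesian Balsubramani-Freund (BBF), and hypothesizes that the real center is close to majority vote. We answer these questions for $g^{hlm}$.

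An example shows what happens. Take imbalanced classes and three conditionally independent LFs with accuracies 55%, 60% and 99% on both classes. Majority vote has accuracy 81.5%. As the dataset grows, the center gives the third LF weight zero, and its hard labels become those of the second. The cause is a counting effect. Far more labelings make a weak LF look better than random than do so for a strong LF, so the weak LFs dominate the average.

Our results are as follows.

1. (Form of Solution and Rate) Up to an explicit error, $g^{hlm}$ is a mixture of BF predictions for the polytopes of nearly largest entropy. No independence is assumed (Theorem 5.1).
2. (Weakest Majority) For class-symmetric LFs and imbalanced classes, the limit is a logistic regression on the least informative majority of LFs. This gives an error guarantee under arbitrary dependence (Theorem 5.3).
3. (Comparison with Majority Vote) In the imbalanced one-coin model the best LFs are discarded, and for an odd number of LFs majority vote almost always wins (Theorem 6.1). With dependence allowed, either method can beat the other by nearly $1/2$ (Corollary 6.2).
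4. (Consistency) The center is inconsistent even when its assumption holds. A modified center is consistent without labels (Theorem 5.4).
5. (Hardness) Approximating $g^{hlm}$ to constant error is NP-hard (Theorem 4.2).

## 2 Related Work

Wu et al. [2023] show that $g^{hlm}$ minimizes squared error when the true labeling is uniform over the plausible ones, and that their training objective has $g^{hlm}$ as its limiting minimizer. These results do not say how it performs on data from a fixed distribution. An and Dasgupta [2024] prove that BF is a maximum entropy model and is consistent as its accuracy estimates improve. An [2025] gives analogous results for BBF as its priors concentrate on the true accuracies. We know of no earlier description of the limit of $g^{hlm}$.

That a uniform distribution under linear constraints resembles a maximum entropy distribution is classical [Csiszár, 1984]. Barvinok and Hartigan [2010] and Oikonomou and Grünwald [2016] give quantitative forms. Theorem 5.1 applies this principle to a nonconvex set with random constraints. Our main contribution is to identify which part of that set dominates and what this implies for the labels.

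Unsupervised accuracy estimation usually relies on conditional independence, or on a structured relaxation of it [Jaffe et al., 2016]. Gao and Zhou [2013] initialize EM using the fact that, under class imbalance, the mean vote of a one-coin worker reveals its accuracy. We find that the center uses this identity implicitly. Our error guarantee is stated through the C-bound of Lacasse et al. [2006]. One step in our comparison with majority vote adds two voters to a jury, a familiar device in that literature; see Feld and Grofman [1984] on enlarging juries.

## 3 Preliminaries

There are $N$ datapoints with unknown labels $z_i^*\in\{\pm1\}$. The $W$ LFs cast votes $Y_i\in\{-1,0,1\}^W$ on point $i$, where $0$ is an abstention. The votes of LF $w$ form the vector $y_w=(Y_{1w},\dots,Y_{Nw})$. We normalize $\langle u,v\rangle=\frac1N\sum_i u_iv_i$ and $\|u\|^2=\langle u,u\rangle$. Logarithms are natural.

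Except in Theorem 4.2, the pairs $(z_i^*,Y_i)$ are i.i.d. copies of $(z^*,Y)$. A *predictor* is a function $f$ from the support of $Y$ to $[-1,1]$. We identify it with the vector $(f(Y_i))_i$ when taking norms.

### 3.1 Hyper Label Model

Under a labeling $z\in\{\pm1\}^N$, LF $w$ is *better than random on class* $\sigma\in\{\pm1\}$ if, among the points with $z_i=\sigma$, it votes $\sigma$ more often than $-\sigma$. Equivalently,

$$\langle z+\sigma\mathbf 1,\,y_w\rangle>0. \tag{1}$$

We call (1) the *test* $(w,\sigma)$. Fix a quota $q$ with $W/2<q\le W$. Let $U$ be the set of labelings that pass at least $q$ tests for each class. The *center* is

$$g^{hlm}=\frac1{|U|}\sum_{z\in U}z .$$

With $q=\lfloor W/2\rfloor+1$, this is exactly the estimator of Wu et al. [2023]. An [2025] describes the tests using precision instead. That gives a different estimator, which we treat in Section 5.4.

We write $\mathrm{err}_N$ for the fraction of points with $z_i^*g_i^{hlm}\le0$.

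### 3.2 Balsubramani-Freund with Log-Loss

Let

$$J(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x).$$

A label with mean $x$ has entropy $\log2-J(x)$. Given a polytope of soft labelings, BF plays a minimax game under log-loss, and its prediction is the maximum entropy point of the polytope [An and Dasgupta, 2024, Theorem 1]. Accordingly, the *BF prediction* for a polytope of predictors is the unique minimizer of $\mathbb E J(f(Y))$ over it.

## 4 The Set of Plausible Labelings

### 4.1 Cells

The constraints defining $U$ are not convex, because they do not say *which* LFs pass. A *cell* $C$ is a choice of $q$ tests for each class. There are at most $4^W$ cells. Define the slack of a predictor on a test, and the margin of a cell, by

$$S_{w\sigma}(f)=\mathbb E[(f(Y)+\sigma)Y_w],\qquad \gamma_C=\max_f\min_{(w,\sigma)\in C}S_{w\sigma}(f).$$

Call $C$ *live* if $\gamma_C>0$.

**Assumption 4.1.** Some cell is live, and $\gamma:=\min_C|\gamma_C|>0$.

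The second condition only excludes cells exactly on the boundary of feasibility. If every LF is better than random on both classes in the population, then $\eta(y)=\mathbb E[z^*\mid Y=y]$ shows that all cells are live, with

$$\gamma\ge\min_w\big(\mathbb E[z^*Y_w]-|\mathbb EY_w|\big)>0.$$

For a live cell, let $f_C$ be the BF prediction for the polytope

$$P_C=\{f: S_{w\sigma}(f)\ge0\text{ for all }(w,\sigma)\in C\}.$$

The *cost* of the cell is $I_C=\mathbb EJ(f_C)$. Let $I_*$ be the least cost, and define

$$\mathcal K=\operatorname{conv}\{f_C: I_C=I_*\}.$$

### 4.2 Computing the Center

Wu et al. [2023] regard the center as intractable because $U$ is exponentially large. The following theorem shows that even rough approximation is hard.

**Theorem 4.2.** *Let $q=\lfloor W/2\rfloor+1$. Given a vote matrix with $U\ne\emptyset$, it is NP-hard to find $g$ with $\|g-g^{hlm}\|\le0.49$.*

Hence no polynomial size network with polynomial bit precision attains this error on all inputs, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

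## 5 Statistical Analysis of the Center

### 5.1 Form of Solution and Rate of Convergence

**Theorem 5.1.** *Under Assumption 4.1, each $f_C$ is a soft weighted majority vote, $f_C(y)=\tanh(\sum_w\theta_wy_w)$ with $\theta\ge0$. Let $\delta\in(0,1)$, and suppose*

$$t:=\sqrt{\frac{2\log(2\cdot4^WN/\delta)}{N}}\le\frac\gamma3 .$$

*With probability at least $1-\delta$, the set $U$ is nonempty and there is a distribution $\pi$ on the live cells such that*

$$\sum_C\pi_C(I_C-I_*)+\frac12\Big\|g^{hlm}-\sum_C\pi_Cf_C\Big\|^2\le\rho:=\frac{5t}\gamma .$$

*In particular, if every cost other than $I_*$ is at least $I_*+\Delta$, then $g^{hlm}$ is within $\sqrt{2\rho}+2\rho/\Delta$ of $\mathcal K$. For a fixed distribution, almost surely,*

$$\min_{f\in\mathcal K}\max_i|g_i^{hlm}-f(Y_i)|\to0.$$

So the center is asymptotically an adversarial label model. An adversary picks the cell that leaves the labels most uncertain, and BF is run on that cell. The result can depend on very few LFs.

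**Corollary 5.2.** *Let $W=2k+1$ and $q=k+1$, and let Assumption 4.1 hold. Put $s_w=\mathbb EY_w$ and $n_w=\Pr(Y_w\ne0)$. Suppose that $\mathbb E[Y_vY_w]\ge0$ for all $v,w$, and that exactly $k+1$ LFs have $s_w>0$. If $w$ uniquely minimizes $n_wJ(s_w/n_w)$ among these LFs, then $\mathcal K$ consists of the single predictor $(s_w/n_w)\,y_w$.*

Without abstentions, the center copies whichever positively leaning LF has the most evenly split votes, regardless of its accuracy.

### 5.2 The Center Follows the Weakest Majority

Call the LFs *class-symmetric* if

$$\mathbb E[Y_w\mid z^*]=\mu_wz^*\quad\text{with }\mu_w>0\text{ for every }w.$$

Each LF then has the same advantage $\mu_w$ on both classes. The LFs may abstain and may be arbitrarily dependent. Let $\beta=\mathbb Ez^*\in(-1,1)$ be the class imbalance.

Let $\tilde z$ be the true label, flipped independently with probability $(1-|\beta|)/2$. For a set $T$ of $q$ LFs, define

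$$\Lambda_T=\min_{\theta\in\mathbb R^T_{\ge0}}\mathbb E\log\big(1+e^{-2\tilde z\,\theta\cdot Y_T}\big),\qquad c_T=\min_{\theta\in\mathbb R^T_{\ge0}}\mathbb E(z^*-\theta\cdot Y_T)^2 .$$

The first problem is a supervised logistic regression. Let $f_T(y)=\tanh(\theta\cdot y_T)$ be its fitted predictor. Optimizing the scale of $\theta$ shows that $c_T$ is the best C-bound, $1-(\mathbb E[z^*\theta\cdot Y_T])^2/\mathbb E(\theta\cdot Y_T)^2$, of any weighted vote on $T$.

**Theorem 5.3.** *Suppose the LFs are class-symmetric and $\beta\ne0$. Then Assumption 4.1 holds, and*

$$\mathcal K=\operatorname{conv}\{f_T: T\text{ maximizes }\Lambda_T\text{ among sets of }q\text{ LFs}\}.$$

*Moreover, almost surely,*

$$\limsup_N\mathrm{err}_N\le\kappa(\beta)\max_{|T|=q}c_T,\qquad\text{where }\kappa(\beta)=\frac{\operatorname{artanh}^2\beta}{2J(\beta)} .$$

Here $\kappa(\beta)\to1$ as $\beta\to0$, and $\kappa(1/2)<1.16$.

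The theorem shows how a center can learn. It recovers a supervised fit, dependencies included, without labels and without knowing $\beta$. It also shows the defect, since the fit uses the $q$ LFs with the *largest* loss.

Setting $q=W$ removes this selection. The limit is then given by one convex program, and its error is at most $\kappa(\beta)$ times the best C-bound of any weighted vote.

### 5.3 Consistency

An and Dasgupta [2024] and An [2025] call a label model consistent if it can reach the best approximation to $\eta$ in their exponential family. In the population, that target is the logistic regression of $z^*$ on $Y$,

$$f^*(y)=\tanh\Big(\theta_0^*+\sum_w\theta_w^*y_w\Big).$$

We assume its coefficients are finite. It satisfies $\mathbb Ef^*=\beta$ and $\mathbb E[f^*Y]=\mathbb E[z^*Y]$.

**Theorem 5.4.**

*(a) Let Assumption 4.1 hold, and let $\eta$ have slack at least $\gamma_0>0$ on every test of some cell. Then every $f\in\mathcal K$ satisfies*

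$$\mathbb EJ(f)\le\mathbb EJ(f^*)-\gamma_0^3/2.$$

*In particular, $g^{hlm}$ does not converge to $f^*$.*

*(b) Let the LFs be class-symmetric with known $\beta\ne0$, and let $N\ge2$ and $\delta\in(0,1)$. Put $\epsilon=\frac3{|\beta|}\sqrt{2\log(2(W+1)N/\delta)/N}$. Let $g$ be the average of all $z\in\{\pm1\}^N$ such that*

$$|\langle z,\mathbf 1\rangle-\beta|<\epsilon\quad\text{and}\quad|\langle z,y_w\rangle-\langle\mathbf 1,y_w\rangle/\beta|<\epsilon\ \text{ for all }w .$$

*With probability at least $1-\delta$, such labelings exist and*

$$\|g-f^*\|^2\le4\epsilon\|\theta^*\|_1+(4\log2)/N.$$

The center in (b) needs no labels, accuracy estimates, or independence.

### 5.4 When the Center Vanishes

In two cases the center tends to zero, so its hard labels are decided at the next order. One is that of exactly balanced votes. The other is the *precision center* $g^{pre}$ described by An [2025]. It averages the labelings under which, for each $\sigma$, at least $W/2$ LFs are right on more than half of the points where they vote $\sigma$. Both centers are functions of the vote vector $y$.

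**Theorem 5.5.** *Suppose each LF votes for each class with positive probability.*

*(a) If the true labels satisfy the precision rule in the population, then almost surely*

$$\sqrt N\,g^{pre}(y)\to\sum_w\big(\theta_{w+}\mathbf 1(y_w=1)-\theta_{w-}\mathbf 1(y_w=-1)\big),$$

*with deterministic weights given by (7) in Appendix F.*

*Suppose in addition that $W$ is odd, no LF abstains, $\mathbb EY=0$, and $\Gamma=\mathbb E[YY^\top]$ is nonsingular. Then the limit is a positive multiple of*

$$\sum_w\mathbb E\big[e^{-M^2/2}\,\mathbf 1(G_w=M)\big]\,y_w,$$

*where $G\sim\mathcal N(0,\Gamma)$ and $M$ is the median coordinate of $G$.*

*(b) If $\mathbb EY=0$ and $\mathbb E[z^*Y_w]>0$ for all $w$, then $\sqrt N\,g^{hlm}$ converges in distribution to a weighted vote. Its weights are a function of the Gaussian limit of $N^{-1/2}\sum_iY_i$.*

In the special case of (a), equal pairwise agreement rates give exactly majority vote. So the hypothesis of An [2025] holds there. The next section shows that it fails for the estimator of Wu et al.

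## 6 Comparison with Majority Vote

In the *one-coin model*, $Y_w=z^*\varepsilon_w$, where the signs $\varepsilon_w$ are independent of each other and of $z^*$. Their means are $\mu_w\in(0,1)$, so LF $w$ has accuracy $(1+\mu_w)/2$.

**Theorem 6.1.** *Consider the one-coin model with any fixed $\beta\ne0$.*

*(a) Order the LFs so that $\mu_1\le\dots\le\mu_W$, and suppose $\mu_q<\mu_{q+1}$ if $q<W$. Then $\mathcal K=\{f_{\{1,\dots,q\}}\}$. This predictor gives positive weight to each of the $q$ least accurate LFs and zero weight to all others.*

*(b) Let $W\ge3$ be odd and $q=(W+1)/2$. For Lebesgue-almost every $\mu\in(0,1)^W$, the error $\mathrm{err}_N$ converges almost surely to a number strictly larger than the error of majority vote.*

The quota $q=W-r$ is meant to protect against $r$ bad LFs. By (a), when there are none, it removes the $r$ best.

**Corollary 6.2.** *Fix $\beta\ne0$ and $\alpha>0$, and use the majority quota. There are class-symmetric distributions of each of the following kinds.*

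*(a) Majority vote has error below $\alpha$, while almost surely $\lim\mathrm{err}_N>1/2-\alpha$.*

*(b) Majority vote has error above $1/2-\alpha$, while almost surely $\limsup\mathrm{err}_N<\alpha$.*

## 7 Limitations

Our results concern the estimator that HyperLM is trained to approximate, and we have run no experiments on the trained network. Wu et al. [2023] generate training inputs from uniformly random vote matrices, whose mean votes are of order $N^{-1/2}$. The network may therefore differ from its target on imbalanced data. In the setting of Theorem 6.1(b), it must differ in order to match majority vote.

We consider two classes, as does the definition of the center. If every LF votes for only one class, then $U$ is empty and the center is undefined. Theorem 5.3 needs class symmetry, and Theorem 6.1(b) is proved only for odd $W$ and $\beta\ne0$. We do not claim that the rate in Theorem 5.1 is optimal.

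## A Appendix Overview

Appendix B collects tools. Appendix C proves the form of solution, D the weakest majority theorem, and E the comparison with majority vote. Appendix F treats consistency and the vanishing cases, and G proves hardness.

For a vector $g$, write $\bar J(g)=\frac1N\sum_iJ(g_i)$. Sample averages are written $\hat{\mathbb E}$.

## B Duality and Counting

We have $0\le J\le\log2$, $J'=\operatorname{artanh}$ and $J''\ge1$. So for $x\in[-1,1]$ and $h\in\mathbb R$,

$$J(x)\ge xh-\log\cosh h+\tfrac12(x-\tanh h)^2, \tag{2}$$

with equality at $x=\tanh h$.

Since $q>W/2$, every cell contains both tests of some LF $w$. Their slacks average to $\mathbb E[fY_w]\le1$. Hence $\gamma_C\le1$ for every cell, and $\gamma\le1$.

For $\theta\in\mathbb R^C_{\ge0}$, put

$$h_\theta(y)=\sum_{(w,\sigma)\in C}\theta_{w\sigma}y_w,\qquad l_\theta(y)=\sum_{(w,\sigma)\in C}\theta_{w\sigma}\sigma y_w .$$

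**Lemma B.1.** *Let Assumption 4.1 hold.*

*(a) If $C$ is live, then $I_C=\max_{\theta\ge0}\mathbb E[-l_\theta-\log\cosh h_\theta]$. Every maximizer satisfies $f_C=\tanh h_\theta$ and $\|\theta\|_1\le(\log2)/\gamma$.*

*(b) If $C$ is not live, some $\theta\ge0$ with $\|\theta\|_1=1$ satisfies $\mathbb E[|h_\theta|+l_\theta]\le-\gamma$.*

*Proof.* (a) The constraints are strictly feasible, so strong duality holds and the dual optimum is attained. The Lagrangian is $\mathbb E[J(f)-fh_\theta-l_\theta]$. By (2), its unique minimizer is $\tanh h_\theta$. This gives the dual problem and the form of $f_C$. Evaluating the Lagrangian at a predictor whose slacks are all at least $\gamma$ gives $0\le I_C\le\log2-\gamma\|\theta\|_1$.

(b) By the minimax theorem,

$$\gamma_C=\min_\theta\max_f\mathbb E[fh_\theta+l_\theta]=\min_\theta\mathbb E[|h_\theta|+l_\theta],$$

where $\theta$ ranges over the simplex. Also $\gamma_C\le-\gamma$. ∎

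**Lemma B.2.**

*(a) If a nonempty $V\subseteq\{\pm1\}^N$ has average $m$, then $\log|V|\le N(\log2-\bar J(m))$.*

*(b) Let $g,a_1,\dots,a_L\in[-1,1]^N$, $N\ge2$ and $t>0$, with $Le^{-Nt^2/2}\le1/N$. Then the set $E=\{z\in\{\pm1\}^N:\langle z-g,a_j\rangle>-t\text{ for all }j\}$ satisfies*

$$\log|E|\ge N(\log2-\bar J(g))-2\log2 .$$

*Proof.* Part (a) is subadditivity of entropy for a uniform element of $V$.

For (b), draw independent signs $z_i$ with means $g_i$. Hoeffding's inequality gives $\Pr(z\notin E)\le1/N$. Conditioning on whether $z\in E$,

$$N(\log2-\bar J(g))=H(z)\le\log2+\log|E|+\tfrac1N\cdot N\log2 .\qquad∎$$

## C Form of Solution (Theorem 5.1, Corollary 5.2)

*Proof of Theorem 5.1.* The form of $f_C$ is Lemma B.1(a). For each cell, fix the vector $\theta$ from Lemma B.1, and write $h_C,l_C$ for the associated functions.

Fix a cell $C_*$ of cost $I_*$, and a predictor $f^\circ$ with slack at least $\gamma$ on its tests. Put $\lambda=3t/\gamma\le1$ and

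$$g=(1-\lambda)f_{C_*}+\lambda f^\circ .$$

Then $g$ has population slack at least $3t$ on each test of $C_*$.

**Step 1: concentration.** For a variable bounded by $b$ in absolute value, a one-sided deviation of its sample mean by $bt$ has probability at most $e^{-Nt^2/2}$. We take a union bound over at most $4^W+2W+1\le2\cdot4^W$ variables. With probability at least $1-\delta$, all of the following hold.

- (i) For each live $C$, $\hat{\mathbb E}[-l_C-\log\cosh h_C]\ge I_C-2t(\log2)/\gamma$.
- (ii) For every other $C$, $\hat{\mathbb E}[|h_C|+l_C]\le-\gamma+2t<0$.
- (iii) For each $(w,\sigma)\in C_*$, $\langle g+\sigma\mathbf 1,y_w\rangle\ge t$.
- (iv) $\bar J(f_{C_*})\le I_*+t\log2$.

**Step 2: a lower bound on $|U|$.** The condition $t\le1/3$ forces $N\ge2$. Apply Lemma B.2(b) to $g$ and the vectors $y_w$. By (iii), every labeling in $E$ passes all tests of $C_*$, so $E\subseteq U$. By convexity and (iv), $\bar J(g)\le I_*+(t+\lambda)\log2$. Therefore

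$$\tfrac1N\log|U|\ge\log2-I_*-(t+\lambda+2/N)\log2 . \tag{3}$$

**Step 3: an upper bound on $|U|$.** Assign each $z\in U$ to one cell whose tests it passes. This partitions $U$ into sets $V_C$. Put $\pi_C=|V_C|/|U|$, and let $m_C$ be the average of $V_C$ when it is nonempty. Then $g^{hlm}=\sum_C\pi_Cm_C$.

Summing the tests with weights $\theta$ gives $\hat{\mathbb E}[m_Ch_C+l_C]\ge0$. This contradicts (ii) unless $C$ is live. For live $C$, it combines with (2) and (i) to give

$$\bar J(m_C)\ge I_C-\frac{2t\log2}\gamma+\frac12\|m_C-f_C\|^2 . \tag{4}$$

Also $\log|U|=H(\pi)+\sum_C\pi_C\log|V_C|$, and $H(\pi)\le2W\log2$. By Lemma B.2(a),

$$\tfrac1N\log|U|\le\frac{2W\log2}N+\log2-\sum_C\pi_C\bar J(m_C). \tag{5}$$

**Step 4: conclusion.** Combining (3), (4) and (5), and using $\gamma\le1$,

$$\sum_C\pi_C\Big(I_C-I_*+\frac12\|m_C-f_C\|^2\Big)\le\frac{6t\log2}\gamma+\frac{(2W+2)\log2}N .$$

The last term is at most $t^2/2\le t/6$, so the right side is at most $5t/\gamma$. Convexity of the squared norm gives the main inequality.

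Cells of cost above $I_*$ have total mass at most $\rho/\Delta$. Moving that mass to $C_*$ changes the mixture by at most $2\rho/\Delta$ in norm. This gives the bound on the distance to $\mathcal K$.

Finally, take $\delta=N^{-2}$ and apply Borel-Cantelli. Swapping two points with the same votes preserves $U$, so $g_i^{hlm}$ depends on $i$ only through $Y_i$. Each vote vector in the support has a positive limiting frequency. Convergence in norm therefore implies convergence uniformly in $i$. ∎

*Proof of Corollary 5.2.* Only $k$ LFs have $s_v\le0$. So every cell contains a test $(v,-1)$ with $s_v>0$, which requires $\mathbb E[fY_v]\ge s_v$. Since $J$ is even, Jensen's inequality on the event $Y_v\ne0$ gives

$$\mathbb EJ(f)\ge n_vJ(s_v/n_v),$$

with equality only for $f=(s_v/n_v)y_v$.

It remains to show that $f=(s_w/n_w)y_w$ lies in the polytope of a live cell. We have $\mathbb E[fY_v]\ge0$ for every $v$. So $f$ has nonnegative slack on $(v,+1)$ when $s_v>0$, on $(v,-1)$ when $s_v\le0$, and on $(w,-1)$. These tests form a cell with $\gamma_C\ge0$, which is live by Assumption 4.1. ∎

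## D The Weakest Majority (Theorem 5.3)

*Proof.* Put $b=|\beta|$. Class symmetry gives

$$\mathbb E[z^*Y_w]=\mu_w,\qquad\mathbb EY_w=\beta\mu_w .$$

So $\eta$ has slack $\mu_w(1+\sigma\beta)>0$ on every test, and all cells are live.

**The limit.** The test $(w,-\operatorname{sign}\beta)$ requires $\mathbb E[fY_w]\ge b\mu_w$. The other test of $w$ requires only $\mathbb E[fY_w]\ge-b\mu_w$. Given a cell $C$, let $T$ be the set of $q$ LFs whose stronger test is in $C$. Then

$$P_C\subseteq Q_T:=\{f:\mathbb E[fY_w]\ge b\mu_w\text{ for all }w\in T\},$$

with equality for the cell $T\times\{\pm1\}$. Let $I_T$ be the cost of that cell. It follows that $I_*=\min_TI_T$. Minimizers are unique, so the predictions of the cheapest cells are exactly the BF predictions of the cheapest polytopes $Q_T$.

Duality for $Q_T$, as in Lemma B.1, gives

$$I_T=\max_{\theta\in\mathbb R^T_{\ge0}}\mathbb E\big[b\,z^*\,\theta\cdot Y_T-\log\cosh(\theta\cdot Y_T)\big], \tag{6}$$

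and the BF prediction is $\tanh(\theta\cdot y_T)$ at any maximizer. Now

$$\log(1+e^{-2\tilde zh})=\log2+\log\cosh h-\tilde zh\qquad\text{and}\qquad\mathbb E[\tilde z\mid z^*,Y]=bz^*.$$

Hence $\Lambda_T=\log2-I_T$, and the two problems have the same optimizers. This identifies $\mathcal K$.

**The error bound.** Put $a=\operatorname{artanh}b$ and $\ell(x)=J(b)-bx+\log\cosh x$. Then $\ell(a)=\ell'(a)=0$, $0<\ell''\le1$, and $\ell(0)=J(b)$. Therefore

$$J(b)\,\mathbf 1(x\le0)\le\ell(x)\le\tfrac12(x-a)^2 .$$

By (6), the weights of $f_T$ minimize $\mathbb E\ell(z^*\theta\cdot Y_T)$. Comparing them with $a$ times the least squares weights gives

$$\mathbb E\,\ell\big(\operatorname{artanh}(z^*f_T)\big)\le a^2c_T/2 .$$

The function

$$u\mapsto\ell(\operatorname{artanh}u)=J(b)-\tfrac{1+b}2\log(1+u)-\tfrac{1-b}2\log(1-u)$$

is convex. So the same bound, with $\max_Tc_T$ in place of $c_T$, holds for every $f\in\mathcal K$. Hence $\Pr(z^*f(Y)\le0)\le\kappa(\beta)\max_Tc_T$ on $\mathcal K$.

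Almost surely, the empirical frequencies of $(z^*,Y)$ converge. By Theorem 5.1 and compactness, every subsequence of $g^{hlm}$ has a further subsequence converging to some $f\in\mathcal K$. Along it, $\limsup\mathrm{err}_N\le\Pr(z^*f(Y)\le0)$. ∎

## E Comparison with Majority Vote (Theorem 6.1, Corollary 6.2)

### E.1 The Best LFs Are Discarded

*Proof of Theorem 6.1(a).* We first show that every $f_T$ gives positive weight to every $w\in T$.

All vote vectors have positive probability under both classes, so $|\eta|<1$. Since $b\eta\in Q_T$, Jensen's inequality gives

$$J(\mathbb E|f_T|)\le I_T\le\mathbb EJ(b\eta)<J(b).$$

Thus $\mathbb E|f_T|<b$. If $w$ had weight zero, independence would give $\mathbb E[f_TY_w]=\mu_w\mathbb E[f_Tz^*]<b\mu_w$. This contradicts $f_T\in Q_T$.

Next, suppose that $w\in T$, $v\notin T$ and $\mu_v<\mu_w$. Let $T'$ be $T$ with $w$ replaced by $v$. We show that $I_{T'}<I_T$.

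Let $\zeta$ be an independent sign with mean $\mu_v/\mu_w$. Then $Y'=(Y_{T\setminus w},\zeta Y_w)$ has the law of $Y_{T'}$. Put $f(Y')=\mathbb E[f_T(Y)\mid Y']$. This has the same correlation as $f_T$ with each LF in $T\setminus w$, and

$$\mathbb E[f(Y')\,\zeta Y_w]=\frac{\mu_v}{\mu_w}\mathbb E[f_TY_w]\ge b\mu_v .$$

So $f$, applied to $y_{T'}$, lies in $Q_{T'}$. Given $Y'$, both values of $Y_w$ have positive probability, and $f_T$ differs between them because $w$ has positive weight. Strict convexity gives $I_{T'}\le\mathbb EJ(f)<I_T$.

Every $T\ne\{1,\dots,q\}$ admits such a replacement. Hence $\{1,\dots,q\}$ is the unique cheapest set. ∎

### E.2 Majority Vote Beats Every Symmetric Rule on the Weaker Half

**Lemma E.1.** *Let $k\ge1$, and let $\varepsilon_1,\dots,\varepsilon_{2k+1}$ be independent signs with means*

$$0<\mu_1\le\dots\le\mu_{k+1}<\mu_{k+2}\le\dots\le\mu_{2k+1}<1 .$$

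*Every odd function $\phi:\{\pm1\}^{k+1}\to[-1,1]$ satisfies*

$$\mathbb E\phi(\varepsilon_1,\dots,\varepsilon_{k+1})<\mathbb E\operatorname{sign}\Big(\sum_{w=1}^{2k+1}\varepsilon_w\Big).$$

*Proof.* Put $m=\mu_{k+1}$. Lowering the last $k$ means to $m$ strictly decreases the right side, since each voter is pivotal with positive probability. So it suffices to prove the weak inequality after this change.

For fixed $\phi$, both sides are multilinear in $(\mu_1,\dots,\mu_k)\in[0,m]^k$. It therefore suffices to check the vertices of this cube. Suppose $r$ of these means equal $m$ and the other $k-r$ equal $0$.

*The left side.* Averaging over the fair signs turns $\phi$ into an odd function of $r+1$ voters of mean $m$. Regard it as an odd function $\phi'$ of $2r+1$ such voters. Then

$$\mathbb E\phi'=\tfrac12\sum_x\phi'(x)\big(\Pr(x)-\Pr(-x)\big).$$

We have $\Pr(x)>\Pr(-x)$ exactly when $\sum_ix_i>0$. So the left side is at most the value of majority vote on $2r+1$ voters of mean $m$.

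*The right side.* The full jury consists of $2r+1$ voters of mean $m$, together with $k-r$ pairs having means $m$ and $0$. It remains to show that adding such a pair cannot hurt a jury of $2j+1$ voters whose means lie in $[0,m]$.

Let $R$ be the sum of that jury's signs. Adding the pair changes the probability of a positive sum by

$$\tfrac{1+m}4\Pr(R=-1)-\tfrac{1-m}4\Pr(R=1).$$

Let $o_i$ be the odds that voter $i$ is $+1$, so $o_i\le o:=\frac{1+m}{1-m}$. Let $e_j$ denote the elementary symmetric polynomials in these odds. Then $\Pr(R=1)/\Pr(R=-1)=e_{j+1}/e_j$, and

$$(j+1)e_{j+1}=\sum_{|A|=j}\Big(\prod_{i\in A}o_i\Big)\sum_{i\notin A}o_i\le(j+1)\,o\,e_j .$$

So the change is nonnegative. ∎

*Proof of Theorem 6.1(b).* For almost every $\mu$ the coordinates are distinct, so part (a) applies. We show that, outside a further null set, the limit $f_T$ has no zeros.

Its weights are all positive. By (6), they are therefore the unconstrained maximizer $\theta(\mu_T)$ of

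$$b\,\theta\cdot\mu_T-\mathbb E\log\cosh(\theta\cdot\varepsilon_T).$$

For every $\mu_T\in(-1,1)^q$, this function has a negative definite Hessian. It is also at most $\log2-(1-b)\mathbb E|\theta\cdot\varepsilon_T|$, so it has a unique maximizer. By the implicit function theorem, $\theta(\mu_T)$ is real analytic on $(-1,1)^q$.

At $\mu_T=(1/2,0,\dots,0)$, the maximizer is $(\operatorname{artanh}(b/2),0,\dots,0)$. So for each sign vector $y$, the analytic function $\theta(\mu_T)\cdot y$ is not identically zero. Its zero set is therefore null.

Outside these finitely many null sets, Theorem 5.1 shows that almost surely, for large $N$, $\operatorname{sign}g_i^{hlm}=\operatorname{sign}f_T(Y_i)$ for all $i$. The limiting error is $(1-\mathbb E\phi(\varepsilon_T))/2$, where $\phi=\operatorname{sign}f_T$ is odd. Lemma E.1 finishes the proof. ∎

For $W=3$ and $\mu_1<\mu_2<\mu_3$, subtracting the two stationarity equations gives

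$$b(\mu_2-\mu_1)=2\Pr(\varepsilon_1\ne\varepsilon_2)\tanh(\theta_2-\theta_1).$$

So $\theta_2>\theta_1>0$, and the hard labels are those of LF 2, as claimed in the introduction.

### E.3 The Two Separations

*Proof of Corollary 6.2.* Take $W=2k+1$, and assume without loss of generality that $\alpha<1/2$.

(a) Use the one-coin model with $k+1$ means below $\alpha/(k+1)$ and $k$ means above $1/2$. Choose them outside the null set of Theorem 6.1(b). The weak signs are within total variation $\alpha/2$ of uniform, so any odd rule based on them has error at least $1/2-\alpha/2$. By Hoeffding's inequality, majority vote has error at most $e^{-k^2/(8W)}$, which tends to $0$ as $k$ grows.

(b) Take $k+1$ one-coin LFs of mean $m$, and $k$ identical copies of one further independent LF of mean $m_0$. Every set of $k+1$ LFs contains one of the first kind, so $c_T\le1-m^2$. By Theorem 5.3, the center's limiting error is at most $\kappa(\beta)(1-m^2)$.

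Majority vote errs whenever the copied LF and at least one other LF err. This has probability

$$\tfrac{1-m_0}2\Big(1-\big(\tfrac{1+m}2\big)^{k+1}\Big).$$

Choose $m$ near $1$ and $m_0$ near $0$, and then take $k$ large. ∎

## F The Remaining Statistical Results

### F.1 Consistency (Theorem 5.4)

*Proof.* (a) The predictor $f^*$ has the same slacks as $\eta$. Multiplying it by $1-\gamma_0$ lowers each slack by at most $\gamma_0$, so it stays in the given cell's polytope. By convexity and $J(0)=0$, every $f\in\mathcal K$ satisfies

$$\mathbb EJ(f)\le I_*\le(1-\gamma_0)\,\mathbb EJ(f^*).$$

The cell contains both tests of some LF $w$, so $\mathbb E[f^*Y_w]\ge\gamma_0$. Hence $\mathbb EJ(f^*)\ge\frac12\mathbb E(f^*)^2\ge\gamma_0^2/2$. This gives the inequality, and $f^*$ lies outside the compact set $\mathcal K$.

(b) Put $u=|\beta|\epsilon/3$. The variables $(f^*(Y)-1/\beta)Y_w$ and $f^*(Y)-\beta$ have mean zero and are bounded by $2/|\beta|$. With probability at least $1-\delta$, all their sample means are at most $2u/|\beta|=2\epsilon/3$ in absolute value.

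Apply Lemma B.2(b) to $f^*$, with tolerance $u$ and vectors $\pm\mathbf 1,\pm y_w$. Since $u\le\epsilon/3$, every labeling in $E$ is among those averaged. Together with Lemma B.2(a), this gives

$$\bar J(g)\le\bar J(f^*)+(2\log2)/N .$$

The inner products of $g-f^*$ with $\mathbf 1$ and with each $y_w$ are at most $2\epsilon$ in absolute value. By (2),

$$\tfrac12\|g-f^*\|^2\le\bar J(g)-\bar J(f^*)-\langle g-f^*,\operatorname{artanh}f^*\rangle\le\frac{2\log2}N+2\epsilon\|\theta^*\|_1 .\qquad∎$$

### F.2 The Vanishing Cases (Theorem 5.5)

*Proof.* We first prove a deterministic statement. Suppose each vote vector $y$ in the support occurs $N_y$ times, with $N_y/N\to p_y>0$. Let $a(y)$ be a feature vector with no coordinate identically zero. Let $\mathcal S$ be an open set in which membership depends only on which coordinates are positive. Let $g$ be the average of the labelings satisfying

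$$N^{-1/2}\sum_iz_i\,a(Y_i)+\tau_N\in\mathcal S,\qquad\text{where }\tau_N\to\tau .$$

Put $\Sigma=\sum_yp_y\,a(y)a(y)^\top$ and $Z\sim\mathcal N(0,\Sigma)$. If $\Pr(Z+\tau\in\mathcal S)>0$, we claim that

$$\sqrt N\,g(y)\to a(y)^\top\theta,\qquad\theta=\Sigma^+\,\mathbb E[Z\mid Z+\tau\in\mathcal S], \tag{7}$$

where $\Sigma^+$ is the pseudoinverse.

To see this, let $z$ be uniform, and put $\xi_y^N=N_y^{-1/2}\sum_{i:Y_i=y}z_i$. These variables converge jointly to independent standard normals $\xi_y$, and they are bounded in $L^2$. By symmetry, $\sqrt N g(y)$ equals $\sqrt{N/N_y}$ times the conditional mean of $\xi_y^N$ given the constraint.

The sum in the constraint converges jointly with them to $Z=\sum_y\sqrt{p_y}\,\xi_ya(y)$. The boundary of $\mathcal S$ lies in the coordinate hyperplanes, which $Z+\tau$ avoids almost surely. So the limit is $p_y^{-1/2}\mathbb E[\xi_y\mid Z+\tau\in\mathcal S]$. Since $\mathbb E[\xi_y\mid Z]=\sqrt{p_y}\,a(y)^\top\Sigma^+Z$, the claim follows.

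(a) Take $a(y)=(\mathbf 1(y_w=1),-\mathbf 1(y_w=-1))_w$ and $\tau_N=0$. The vector $\mathbb E[z^*a(Y)]$ lies in the support of $Z$, and by hypothesis it lies in the open set $\mathcal S$. So $\Pr(Z\in\mathcal S)>0$, and (7) applies.

In the special case, the features are $(y_w\pm1)/2$. Put $(G_0,G)=\sum_y\sqrt{p_y}\,\xi_y(1,y)$. Since $\mathbb EY=0$, the variable $G_0$ is a standard normal independent of $G$. The constraint becomes $M>|G_0|$, under which $G_0$ has mean zero. The limit is therefore a positive multiple of

$$y^\top\Gamma^{-1}\mathbb E[G\,F(M)],\qquad\text{where }F(x)=\Pr(|G_0|<x).$$

The map $G\mapsto F(M)$ is Lipschitz. By Gaussian integration by parts, the coefficient of $y_w$ is $\mathbb E[F'(M)\mathbf 1(G_w=M)]$. Here $F'(x)=\sqrt{2/\pi}\,e^{-x^2/2}\mathbf 1(x>0)$, and the symmetry $G\mapsto-G$ gives the stated formula.

(b) Take $a(y)=(y,y)$ and $\tau_N=N^{-1/2}\sum_i(Y_i,-Y_i)$. By the central limit theorem and Skorokhod representation, we may assume that $\tau_N$ and the frequencies converge almost surely. Every coordinate of $\mathbb E[z^*a(Y)]$ is positive. So for any $\tau$, a large multiple of this vector lies in $\mathcal S-\tau$ and in the support of $Z$. Hence (7) applies. ∎

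## G Hardness (Theorem 4.2)

*Proof.* We reduce from Clique, using the standard fact that $r=\binom k2$ edges touch at least $k$ vertices, with equality only if they form a clique. Take a graph with $n$ vertices and $m\ge r\ge1$ edges. Put $L=m+10$ and $a=100(nL+1)$.

The datapoints are:

- two special points $p_-$ and $p_+$;
- a block $A$ of size $a$, and a block $B$ of size $a+(2k+1)L$;
- a block $D_v$ of size $2L$ for each vertex $v$.

At least 99% of the points lie in $A\cup B$.

Every LF votes $-1$ on $p_-$ and $+1$ on $p_+$. It abstains elsewhere, except as follows:

- for each edge $uv$, one *edge LF* votes $+1$ on $A\cup D_u\cup D_v$;
- $r$ *reference LFs* vote $+1$ on $B$;
- $m-r+1$ *free LFs* cast no further votes.

Thus $W=2m+1$ and $q=m+1$.

Each LF has just one negative vote. So it passes its test for class $-1$ exactly when the labeling agrees with all its votes, and then it also passes for class $+1$. The free LFs pass whenever any LF does. Hence $z\in U$ exactly when $z$ agrees with at least $r$ edge or reference LFs.

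Let $U_B$ be the set of labelings that agree with the reference LFs. For a set $F$ of $r$ edges, let $U_F$ be the set of labelings that agree with its edge LFs, and put $U_A=\bigcup_FU_F$. Then $U=U_A\cup U_B\ne\emptyset$. On $A\cup B$, the average of $U_A$ is $\mathbf 1_A$ and the average of $U_B$ is $\mathbf 1_B$. If $F$ touches $v(F)$ vertices, then

$$|U_F|/|U_B|=2^{(2k+1-2v(F))L}.$$

If the graph has a $k$-clique, then $|U_B|\le2^{-L}|U_A|$. In that case $g^{hlm}$ is within $2^{-9}$ of $\mathbf 1_A$ at every point of $A\cup B$.

If it has none, then $|U_A|\le2^{m-L}|U_B|=2^{-10}|U_B|$. In that case $g^{hlm}$ is within $2^{-9}$ of $\mathbf 1_B$ at every point of $A\cup B$.

Now $\|\mathbf 1_A-\mathbf 1_B\|\ge\sqrt{0.99}>2(0.49+2^{-9})$. Given $g$ with $\|g-g^{hlm}\|\le0.49$, set its coordinates outside $A\cup B$ to zero. The resulting vector is closer to $\mathbf 1_A$ than to $\mathbf 1_B$ exactly when the graph has a $k$-clique. ∎
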